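\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qo}{\mathcal{Q}^{(1)}}
\newcommand{\iden}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Random quantum channels can have zero coherent information\\ and extensive quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random quantum channel whose output is larger than its environment has positive coherent information almost surely, so one copy reveals that it can transmit quantum information. We show that one copy can be very misleading in the opposite case. Consider a Haar random channel with output dimension $n$, environment dimension $m\geq n$, and input dimension $tnm$. We prove that, with high probability, its coherent information equals the positive part of $\log n-(1-t)\log\min\{m,n^2\}$ up to a universal additive constant. It is exactly zero if $t$ and $n/m^{1-t}$ are below universal constants. The quantum capacity has a different threshold. For $m\approx n^\gamma$ with any $\gamma>1$, there is an interval of $t$ on which, with high probability, the coherent information is bounded while the capacity is of order $\log n$. For $\gamma$ close to one, the coherent information on this interval is exactly zero. For $\gamma>4k$, even the coherent information of $k$ copies is bounded there. Extensive superadditivity is therefore typical in an open range of dimension parameters, and no fixed number of copies always captures a constant fraction of the capacity of a typical channel.
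\end{abstract}

\tableofcontents

\section{Introduction}

The quantum capacity of a channel $\Phi$ is the best asymptotic rate at which qubits can be sent through it reliably. The coding theorem of Lloyd, Shor, and Devetak \cite{Lloyd,Shor,Devetak} expresses it as
\begin{equation}\label{eq:LSD}
\Q(\Phi)=\sup_{k}\frac{\Qo(\Phi^{\otimes k})}{k},\qquad \Qo(\Phi):=\max_\rho I_c(\rho;\Phi),\qquad I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)],
\end{equation}
where $S$ is the von Neumann entropy and the complementary channel $\Phi_c$ describes what the environment receives. We call $\Qo(\Phi)$ the \emph{coherent information} of $\Phi$.

The supremum over $k$ cannot be dropped, because the coherent information is superadditive \cite{DSS}. There are channels with $\Qo(\Phi)=0<\Qo(\Phi^{\otimes2})$ \cite{SmithYard}, and channels for which the gap between $\Qo$ and $\Q$ is \emph{extensive}, i.e., proportional to the logarithm of the dimension \cite{SmithSmolin}. Arbitrarily many copies may be needed to see a positive capacity \cite{Cubitt}, even within the family of qubit depolarizing channels \cite{Bhalerao}. The platypus channel is superadditive with a wide range of partners, including randomly sampled qubit channels \cite{Platypus}. Each of these results involves a special channel. By continuity, superadditivity survives small perturbations of an example, but this says nothing about \emph{most} channels of given dimensions. Random channels have been used to disprove additivity of minimum output entropies \cite{HaydenWinter,Hastings,BCN}, but those arguments pair a channel with its complex conjugate, not with itself.

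What is known about generic channels points towards simplicity. Using the logarithmic singularities of the entropy \cite{Siddhu,SDdetect}, Singh and Datta \cite{SD} proved that a random channel satisfies $\Qo(\Phi)>0$ almost surely whenever its output is larger than its environment. More recently, Bhalerao et al.\ \cite{Bhalerao} showed that $\Q=\Qo$ on a whole neighbourhood of the noiseless channels. One might therefore suspect that the regularization in Eq.~\eqref{eq:LSD} matters little for typical channels.

The first open problem in \cite{SD} asks about the coherent information and the quantum capacity of a random channel whose output is \emph{not} larger than its environment. The closest earlier works that we know of concern other properties of such channels, namely their anti-degradability \cite{Lancien} and their minimum output entropy \cite{BCN}. In this paper, we determine their coherent information up to an additive constant, and we show that it can miss their capacity entirely.

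\subsection{Summary of main results}

Let $\Phi$ be defined by a Haar random isometry, with input, output, and environment dimensions $d$, $n$, and $m\geq n$. The behaviour of $\Phi$ is governed by the fraction $t=d/(nm)$ of the joint output--environment space that the input fills. All the statements below hold with high probability.

First, the coherent information equals
\begin{equation}\label{eq:formula}
\big[\log n-(1-t)\log\min\{m,n^2\}\big]_+
\end{equation}
up to a universal additive constant. If $t$ is below a universal constant and $n$ is below a constant multiple of $m^{1-t}$, it is exactly zero (Theorem~\ref{thm:one}).

Second, the capacity becomes extensive strictly before the coherent information does (Theorem~\ref{thm:code} and Corollary~\ref{cor:main}). For $m\approx n^\gamma$ with any $\gamma>1$, there is an interval of $t$ on which $\Qo(\Phi)=O(1)$ but $\Q(\Phi)=\Theta(\log n)$. When $\gamma$ is close to $1$, this interval is roughly $(\gamma-1)\ln2<t<\gamma-1$, and on it
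\[
\Qo(\Phi)=0\qquad\text{and}\qquad \Q(\Phi)=\Theta(\log n).
\]
No channel with output dimension $n$ has capacity above $\log n$, so this gap has the largest possible order.

Third, taking a fixed number of copies does not remove the gap. If $m\geq n^{4k}$, then $k$ copies of $\Phi$ have no more coherent information than $k$ erasure channels with transmission probability $t$, up to a constant depending only on $k$ (Theorem~\ref{thm:many}). Hence, for every $k$, there is an open set of parameters $(\gamma,t)$ on which
\[
\Qo(\Phi^{\otimes k})=O(1)\qquad\text{and}\qquad\Q(\Phi)=\Theta(\log n).
\]

These separations concern channels whose input dimension is proportional to $nm$. For $k\geq2$ we prove boundedness, not exact vanishing. We also do not determine the leading constant of the capacity.

\subsection{Outline}

Section~\ref{sec:prereq} fixes the notation and collects the tools. Section~\ref{sec:main} explains the mechanism behind the results and states them precisely. Section~\ref{sec:end} lists some open questions. The three theorems are proved in Appendices~\ref{app:one}, \ref{app:code}, and \ref{app:many}.

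\section{Prerequisites}\label{sec:prereq}

Logarithms are to base $2$, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$, and $h$ is the binary entropy. The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. We write $\pi$ for a maximally mixed state, $S(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ for the relative entropy, and $I(R\rangle B)=S(B)-S(RB)$. The last quantity is convex in the state and cannot increase under channels on $B$. For a unit vector $\psi$, we abbreviate $\Phi(\proj\psi)$ to $\Phi(\psi)$. The letters $C,c$ denote positive universal constants that may change from line to line.

Throughout, $B=\mathbb{C}^n$ and $E=\mathbb{C}^m$, with
\[
2\leq n\leq m,\qquad D=nm,\qquad 2\leq d\leq D,\qquad t=d/D .
\]
A \emph{random channel} is obtained from a Haar distributed isometry $V:\mathbb{C}^d\to B\otimes E$ by setting
\[
\Phi(X)=\Tr_E(VXV^\dagger),\qquad \Phi_c(X)=\Tr_B(VXV^\dagger).
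\]
This is the Stinespring measure of \cite{SD}. The operator $P=VV^\dagger$ is a uniformly random projection of rank $d$, and $\E P=t\iden$.

We use the following standard results.
\begin{itemize}
\item \emph{Concentration} \cite{Meckes}. If $U$ is a Haar unitary of size $N$ and the real function $f$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\Pr[f(U)\geq\E f+u]\leq \exp(-cNu^2/L^2)$. In particular, for every fixed operator $O$ on $B\otimes E$,
\begin{equation}\label{eq:conc}
\Pr\big[\operatorname{Re}\Tr O(P-t\iden)\geq u\big]\leq\exp\big(-cDu^2/\|O\|_2^2\big).
\end{equation}
\item \emph{Nets and Gaussian matrices} \cite{Vershynin}. A subset of the unit ball of an $N$-dimensional real normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^N$. An $N\times s$ standard complex Gaussian matrix $G$ satisfies $\big|\|Gx\|-\sqrt N\big|\leq C(\sqrt s+u)$ for all unit vectors $x$, with probability at least $1-2e^{-u^2}$.
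\item \emph{Continuity} \cite{Winter}. If $\frac12\|\rho_{RX}-\sigma_{RX}\|_1\leq\epsilon\leq1$, then the values of $I(R\rangle X)$ on the two states differ by at most $2\epsilon\log\dim R+(1+\epsilon)h(\frac{\epsilon}{1+\epsilon})$.
\item \emph{Binary ensembles} \cite[Theorem 9]{Audenaert}. We have $S(\rho\|w\rho+(1-w)\sigma)\leq\frac12\|\rho-\sigma\|_1\log\frac1w$. Hence the Holevo information of $\rho,\sigma$ with weights $w,1-w$ is at most $\frac12\|\rho-\sigma\|_1h(w)$.
\item \emph{Erasure channels} \cite{BDS,Wilde}. The $n$-dimensional erasure channel with transmission probability $t$ has quantum capacity $(2t-1)_+\log n$.
\end{itemize}
Also, the marginal on $\mathbb{C}^a$ of a Haar random unit vector in $\mathbb{C}^a\otimes\mathbb{C}^b$ has expected purity $(a+b)/(ab+1)\leq 1/a+1/b$. Its expected distance from $\pi$ in trace norm is therefore at most $\sqrt{a/b}$.

\begin{lemma}\label{lem:rank}
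For any channel $\Psi$ with output dimension $N$, some maximizer of $I_c(\cdot\,;\Psi)$ has rank at most $N$.
\end{lemma}
\begin{proof}
Consider the compact convex set of states that have the same output as a given maximizer. The function $I_c$ is convex on this set, so it is maximized at an extreme point $\rho$. If $\rho$ had rank $r>N$, then, since $r^2>N^2$, some Hermitian $X\neq0$ on its support would satisfy $\Psi(X)=0$, and hence $\Tr X=0$. Both $\rho\pm\epsilon X$ would lie in the set for small $\epsilon$, which is a contradiction.
\end{proof}

The next lemma describes what happens when the sender tries to make $V$ act like an isometry $W$ of her own choice.

\begin{lemma}\label{lem:split}
Fix an isometry $W:\mathbb{C}^s\to B\otimes E$ with $s\leq D/2$, and let $M=W^\dagger PW$. With probability at least $1-e^{-m}$,
\[
\|M-t\iden\|\leq C\sqrt{(s+m)/D}.
\]
Moreover, $V$ can be coupled with a Haar random isometry $W':\mathbb{C}^s\to(\ran W)^\perp$ so that, whenever $M$ is invertible,
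\begin{equation}\label{eq:split}
J:=PWM^{-1/2}=W\sqrt M+W'\sqrt{\iden-M}.
\end{equation}
In that case $V^\dagger J$ is an isometry into the input space, and $V(V^\dagger J)=J$.
\end{lemma}
\begin{proof}
The norm is at most twice the maximum of $\operatorname{Re}\bra xW^\dagger(P-t\iden)W\ket y$ over $x,y$ in a $\frac14$-net of the unit ball. There are at most $9^{4s}$ such pairs, so Eq.~\eqref{eq:conc} gives the first claim.

Next, $Y=(\iden-WW^\dagger)PW$ satisfies $Y^\dagger Y=M-M^2$. Thus $Y=W_0\sqrt{M-M^2}$ for an isometry $W_0$ into $(\ran W)^\perp$. Let $U$ act as the identity on $\ran W$ and as an independent Haar unitary on $(\ran W)^\perp$. Replacing $V$ by $UV$ preserves its distribution, leaves $M$ unchanged, and replaces $W_0$ by the Haar isometry $W'=UW_0$. This proves Eq.~\eqref{eq:split}. Finally, $J^\dagger J=\iden$ and $PJ=J$.
\end{proof}

\section{Main results}\label{sec:main}

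We begin with an informal picture. By Lemma~\ref{lem:split}, the sender can implement approximately $\sqrt t\,W+\sqrt{1-t}\,W'$ on any system of dimension $s\ll D$. Thus a channel use \emph{succeeds} with probability $t$ and does what she asked for. Otherwise it \emph{fails} and scrambles her input over $B\otimes E$.

Suppose that she asks for $\log n$ qubits to be delivered to the receiver. The output entropy is about $\log n$ in both events. The entropy of the environment is zero upon success and about $\log\min\{m,n^2\}$ upon failure. The resulting coherent information is close to
\[
\Delta:=\log n-(1-t)\log\min\{m,n^2\}.
\]
Our first theorem says that no input to a single copy does appreciably better than this one or a pure state.

\begin{theorem}\label{thm:one}
There are universal constants $C,c,t_0,c_0>0$ such that a random channel with $n\leq m$ has the following properties with probability at least $1-Ce^{-cm}$.
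\begin{itemize}
\item $\big|\Qo(\Phi)-\Delta_+\big|\leq C$.
\item $\Qo(\Phi)=0$ if $t\leq t_0$ and $n\leq c_0\,m^{1-t}$.
\end{itemize}
\end{theorem}

The second statement needs more than an approximate entropy calculation. Pure inputs have $I_c=0$, and the positivity in \cite{SD} comes from inputs arbitrarily close to pure ones, so all such inputs must be controlled. As an example, take $d=n$, so that $t=1/m$. The coherent information then vanishes with high probability once $m\geq Cn$, whereas it is positive almost surely if $m<n$ \cite{SD}. For equal input and output dimensions, the condition of Singh and Datta is thus sharp up to a constant factor.

To discuss several copies, we say that a sequence of random channels is in the \emph{regime} $(\gamma,\tau)$, where $\gamma>1$ and $0<\tau<1$, if
\[
n\to\infty,\qquad \frac{\log m}{\log n}\to\gamma,\qquad t\to\tau .
\]
Here, `with high probability' means with probability tending to one. By Theorem~\ref{thm:one}, the coherent information is bounded below the threshold
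\[
\tau_1(\gamma):=1-\frac{1}{\min\{\gamma,2\}}
\]
and extensive above it.

Several copies do better because a failed use is not lost. The environment's advantage in a failed use is only $\log(m/n)$ qubits. If the receiver holds more than this amount of entanglement with the scrambled input, then he can unscramble it, as in the Hayden--Preskill protocol \cite{HaydenPreskill}. A successful use can bring him this entanglement. One success delivers $\log n$ qubits, and so it can rescue about $1/(\gamma-1)$ failures. For large $\gamma$, several successes together can rescue one failure.

\begin{theorem}\label{thm:code}
In the regime $(\gamma,\tau)$, the following bounds hold with high probability.
\begin{itemize}
\item If $\ell\geq2$ is an integer with $(\ell-1)(\gamma-1)<1$, then
\begin{equation}\label{eq:code1}
\frac{\Qo(\Phi^{\otimes\ell})}{\log n}\geq\big[1-2(1-\tau)^\ell\big]\big[1-(\ell-1)(\gamma-1)\big]-o(1).
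\end{equation}
\item If $\ell=\lfloor\gamma\rfloor+1$, then
\begin{equation}\label{eq:code2}
\frac{\Qo(\Phi^{\otimes\ell})}{\log n}\geq\big[2\tau-1+2(1-\tau)\tau^{\ell-1}\big](\ell-\gamma)-o(1).
\end{equation}
\end{itemize}
\end{theorem}

For instance, let $(d,n,m)=(\lfloor N^5/3\rfloor,N^2,N^3)$ with $N\to\infty$. All but a vanishing fraction of the channels with these dimensions satisfy $\Qo(\Phi)\leq C$ and $\Qo(\Phi\otimes\Phi)\geq(\frac19-o(1))\log N$.

The bound in Eq.~\eqref{eq:code2} uses about $\gamma$ copies. With far fewer, the receiver should be unable to rescue any failure, and $\Phi$ should behave like an erasure channel. This is not obvious, since the input may be entangled across the copies and may depend on $V$ in any way. We handle this by reducing to inputs that are polynomials of low degree in $P$. On such polynomials, the failure of each use is detected by an explicit differential operator, and these operators behave like independent events.

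\begin{theorem}\label{thm:many}
For every $k$, there is a constant $C_k$ such that a random channel with $m\geq n^{4k}$ satisfies
\[
\Qo(\Phi^{\otimes k})\leq k\,(2t-1)_+\log n+C_k
\]
with probability at least $1-e^{-m}$.
\end{theorem}

We can now combine the three theorems. For $1<\gamma<2$, define
\[
\tau_*(\gamma):=1-2^{-1/\ell},\qquad\text{where }\ell=\lceil1/(\gamma-1)\rceil .
\]
For $\gamma\geq2$, let $\tau_*(\gamma)$ be the solution in $(0,\frac12)$ of $\tau+(1-\tau)\tau^{\lfloor\gamma\rfloor}=\frac12$.

\begin{corollary}\label{cor:main}
For every $\gamma>1$, we have $\tau_*(\gamma)<\tau_1(\gamma)$. In any regime $(\gamma,\tau)$ with $\tau_*(\gamma)<\tau<\tau_1(\gamma)$, the following hold with high probability.
\begin{itemize}
\item $\Q(\Phi)=\Theta(\log n)$ and $\Qo(\Phi)\leq C$.
\item $\Qo(\Phi)=0$ if $\gamma\leq1+t_0$.
\item $\Qo(\Phi^{\otimes k})\leq C_k$ if $\gamma>4k$.
\end{itemize}
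\end{corollary}
\begin{proof}
For $\gamma<2$, the integer $\ell$ above satisfies $\ell\geq2$ and $(\ell-1)(\gamma-1)<1\leq\ell(\gamma-1)$. Hence $\tau_1\geq1/(\ell+1)$, and $(1-\tau_1)^\ell\leq(1+1/\ell)^{-\ell}\leq4/9<1/2$. This gives $\tau_*<\tau_1$. For $\gamma\geq2$, the function $\tau+(1-\tau)\tau^{\lfloor\gamma\rfloor}$ increases on $[0,\frac12]$ from $0$ to a value above $\frac12$. So $\tau_*$ is well defined and is less than $\tau_1=\frac12$.

If $\tau>\tau_*$, then the relevant bound in Theorem~\ref{thm:code} has a positive limit. Since $\Qo(\Phi^{\otimes\ell})/\ell\leq\Q(\Phi)\leq\log n$, the capacity is $\Theta(\log n)$. If $\tau<\tau_1$, then $n/m^{1-t}\to0$, and eventually $\Delta<0$ and $t<\frac12$. If also $\gamma\leq1+t_0$, then $\tau<\gamma-1\leq t_0$. The upper bounds now follow from Theorems~\ref{thm:one} and \ref{thm:many}.
\end{proof}

In particular, for large $\gamma$ and $\tau$ in this interval, the smallest number of copies with extensive coherent information lies between $\gamma/4$ and $\gamma+1$.

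\section{Conclusion}\label{sec:end}

When the environment of a random channel is at least as large as its output, its coherent information is given by Eq.~\eqref{eq:formula} up to a constant. Its capacity is not. In an open range of parameters, most channels have zero coherent information and yet transmit a constant fraction of $\log n$ qubits per use. In other open ranges, any prescribed number of copies sees only a vanishing fraction of the capacity. Several questions remain.
\begin{itemize}
\item What is the true threshold for extensive capacity? We do not know whether the capacity is $o(\log n)$, or even zero, when $\tau$ is much smaller than $\tau_*(\gamma)$.
\item Can $\Qo(\Phi^{\otimes k})$ vanish exactly, for a given $k\geq2$, in a regime where the capacity is extensive? The picture in Section~\ref{sec:main} suggests that this happens for $\gamma-1\ll1/k$, which is outside the range of Theorem~\ref{thm:many}.
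\item What is the largest admissible value of $t_0$ in Theorem~\ref{thm:one}?
\end{itemize}

\appendix

\section{Coherent information of a single copy}\label{app:one}

In this appendix we prove Theorem~\ref{thm:one}. We write $I_c(\rho)$ for $I_c(\rho;\Phi)$.

\subsection{The upper bound}

\begin{lemma}\label{lem:compress}
With probability at least $1-e^{-m}$, the following hold for all $r$.
\begin{enumerate}
\item[(i)] For every projection $\Pi$ of rank $r$ on $E$ and every $i\leq d$, the $i$-th largest eigenvalue of $V^\dagger(\iden\otimes\Pi)V$ is at most $t+C\sqrt{r/m}+C\sqrt{r/(in)}$.
\item[(ii)] For every projection $\Pi$ of rank $r$ on $B$, we have $\|V^\dagger(\Pi\otimes\iden)V\|\leq t+C\sqrt{r/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $r,i\geq1$. We may assume $i\leq nr$, since the eigenvalue is zero otherwise. Write $\Pi=YY^\dagger$ with an isometry $Y:\mathbb{C}^r\to E$. The operator in (i) has the same non-zero eigenvalues as $(\iden\otimes Y)^\dagger P(\iden\otimes Y)$. The $i$-th eigenvalue is at most the average of the first $i$. It is therefore at most $t+a/i$, where
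\[
a=\sup\operatorname{Re}\Tr\big[Z^\dagger(\iden\otimes Y)^\dagger(P-t\iden)(\iden\otimes Y')Z'\big]
\]
and the supremum is over all contractions $Y,Y':\mathbb{C}^r\to E$ and $Z,Z':\mathbb{C}^i\to B\otimes\mathbb{C}^r$.

This expression is real linear in each of its four arguments. So $a$ is at most twice the maximum over $\frac18$-nets in operator norm, and these contain at most $17^{4(mr+nri)}$ quadruples. For each quadruple, Eq.~\eqref{eq:conc} applies with $\|O\|_2\leq\sqrt i$. Thus $a\leq C\sqrt{i(mr+nri)/D}$, except with probability $e^{-mr-nri}$. This is the bound in (i), and the exceptional probabilities sum over $r,i$ to less than $e^{-m}/2$.

Exchanging $B$ and $E$, taking $i=1$, and using $m\geq n$ proves (ii), again except with probability $e^{-m}/2$.
\end{proof}

Put $L=\log(m/n)$ and
\[
f(x)=tx-(1-t)\min\{x,L\}=\max\{(2t-1)x,\ tx-(1-t)L\}.
\]
The function $f$ is convex and $1$-Lipschitz, with $f(0)=0$ and $f(\log n)=\Delta$.

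\begin{lemma}\label{lem:entropy}
Suppose that the conclusions of Lemma~\ref{lem:compress} hold. Let $\rho$ be a state with non-zero eigenvalues $p_1\geq p_2\geq\cdots$, and let $x_i=\log(1/p_i)$. Then $I_c(\rho)\leq\sum_ip_if(x_i)+C$.
\end{lemma}
\begin{proof}
Let $\beta_i$ and $\eta_i$ be the images of the $i$-th eigenvector under $\Phi$ and $\Phi_c$. Let $\beta=\Phi(\rho)$ and $\eta=\Phi_c(\rho)$. Since $S(\beta_i)=S(\eta_i)$, we have $I_c(\rho)=\chi_B-\chi_E$, where
\[
\chi_B=S(\beta)-\sum_ip_iS(\beta_i),\qquad \chi_E=S(\eta)-\sum_ip_iS(\eta_i).
\]

\emph{The receiver.} For any state $\omega$, we have $\chi_B\leq\sum_ip_iS(\beta_i\|\omega)$. Choose $\omega=(\beta+\pi)/2$, so that $\omega\geq(p_i\beta_i+\pi)/2$. Let $\lambda$ run over the non-zero eigenvalues of $\beta_i$. Operator monotonicity of the logarithm gives
\[
S(\beta_i\|\omega)\leq1+\sum_\lambda\lambda\min\{x_i,\log_+(n\lambda)\}=1+\int_0^{x_i}\sum_{\lambda>2^x/n}\lambda\;dx .
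\]
The last sum has at most $n2^{-x}$ terms, so it is at most $t+C2^{-x/2}$ by Lemma~\ref{lem:compress}(ii). Therefore
\begin{equation}\label{eq:chiB}
\chi_B\leq t\sum_ip_ix_i+C.
\end{equation}

\emph{The environment.} Let $\omega'$ be obtained from $\eta$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda,1/n\}$. The support of $\eta_i$ has dimension at most $n$, and $\omega'\leq\eta+\iden/n$, so $\omega'$ has weight at most $2$ on this support. Data processing gives $S(\eta_i\|\omega')\geq-1$. We average over $i$ and now let $\lambda$ run over the non-zero eigenvalues of $\eta$:
\begin{equation}\label{eq:chiE0}
\chi_E+1\geq\sum_\lambda\lambda\log_+\frac1{n\lambda}\geq\int_0^L\big(1-\Tr\eta\Pi_x\big)\,dx .
\end{equation}
Here $\Pi_x$ is the spectral projection of $\eta$ for the eigenvalues $\lambda\geq2^{-x}/n$. Write its rank as $n2^xg(x)$. Then
\[
g(x)\leq1,\qquad\int_0^\infty g(x)\,dx\leq\sum_\lambda\frac{\lambda}{\ln2}=\frac1{\ln2}.
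\]
If $\mu_1\geq\mu_2\geq\cdots$ are the eigenvalues of $V^\dagger(\iden\otimes\Pi_x)V$, then $\Tr\eta\Pi_x\leq\sum_ip_i\mu_i$. We bound $\mu_i$ by Lemma~\ref{lem:compress}(i) when $x_i\geq x$, and by $1$ otherwise. This yields
\[
1-\Tr\eta\Pi_x\geq(1-t)\sum_{i:\,x_i\geq x}p_i-C2^{(x-L)/2}-C\sqrt{g(x)}\,v(x),\qquad v(x):=2^{x/2}\sum_{i:\,x_i\geq x}\frac{p_i}{\sqrt i}.
\]
The first error term has a bounded integral over $[0,L]$. So does the second, by the Cauchy--Schwarz inequality and
\[
\int_{-\infty}^\infty v(x)^2dx=\frac1{\ln2}\sum_{i,j}\frac{\min\{p_i,p_j\}}{\sqrt{ij}}\leq\frac2{\ln2}\sum_j\frac{p_j}{\sqrt j}\sum_{i\leq j}\frac1{\sqrt i}\leq\frac4{\ln2}.
\]
Hence Eq.~\eqref{eq:chiE0} gives $\chi_E\geq(1-t)\sum_ip_i\min\{x_i,L\}-C$. Subtracting this from Eq.~\eqref{eq:chiB} proves the lemma.
\end{proof}

Apply Lemma~\ref{lem:entropy} to a maximizer $\rho$ of rank at most $n$, which exists by Lemma~\ref{lem:rank}. Then $x_1\leq\log n$. Replacing every $x_i$ by $\min\{x_i,\log n\}$ changes the bound by at most $\sum_ip_i\log_+\frac1{np_i}\leq1$. Thus, for a universal constant $C_1>0$,
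\begin{equation}\label{eq:upper}
\Qo(\Phi)\leq\max_{x_1\leq x\leq\log n}f(x)+C_1\leq\Delta_++C_1 ,
\end{equation}
where the last step uses the convexity of $f$.

\subsection{The lower bound}

Since $\Qo\geq0$, we may assume that $\Delta$ exceeds a large universal constant. Apply Lemma~\ref{lem:split} with $s=n$ and $W\ket x=\ket x\otimes\ket0$. It gives $\|M-t\iden\|\leq C/\sqrt n$. Since $t\geq\Delta/\log n$, the matrix $M$ is invertible. Choose the input $\rho$ with $V\rho V^\dagger=JJ^\dagger/n$. Note that $W'$ maps into $B\otimes\ket0^\perp$.

The state $\Phi_c(\rho)$ has rank at most $\min\{m,n^2\}$, and $\bra0\Phi_c(\rho)\ket0=\Tr M/n\geq t-C/\sqrt n$. Its largest eigenvalue is at least as large, so
\[
S[\Phi_c(\rho)]\leq1+(1-t+C/\sqrt n)\log\min\{m,n^2\}\leq(1-t)\log\min\{m,n^2\}+C .
\]
On the receiver's side, the cross terms from Eq.~\eqref{eq:split} vanish, and $n\Phi(\rho)\leq\iden+\Tr_E(W'W'^\dagger)$. For a unit vector $x\in B$, the quantity $\|(\bra x\otimes\iden)W'\|_2$ has mean square $1$ and is a $1$-Lipschitz function of a Haar unitary of size $n(m-1)$. It is also a seminorm in $x$. Concentration and a $\frac12$-net of size $5^{2n}$ show that it is at most $C$ for all $x$, except with probability $e^{-m}$. Then $\|\Phi(\rho)\|\leq C/n$, and $S[\Phi(\rho)]\geq\log n-C$.

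It follows that $I_c(\rho)\geq\Delta-C$. Together with Eq.~\eqref{eq:upper}, this proves the first part of Theorem~\ref{thm:one}.

\subsection{Exact vanishing}

Part (i) of the next lemma is a familiar consequence of concentration, cf.\ \cite{HLW}.

\begin{lemma}\label{lem:flat}
Let $\epsilon>0$ be sufficiently small. If $t\leq c\epsilon^2$ and $n/m\leq\epsilon^2/16$, then the following hold with probability at least $1-e^{-c\epsilon^2D}$.
\begin{enumerate}
\item[(i)] $\|\Phi(\sigma)-\pi\|_1\leq\epsilon$ for every state $\sigma$.
\item[(ii)] For every unit vector $\psi$, there is a projection $\Pi$ on $E$ such that $\Tr\Pi\Phi_c(\psi)=1$, and $\Tr\Pi\Phi_c(\varphi)\leq\frac12$ for all unit vectors $\varphi\perp\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $\psi$, the function $\|\Phi(\psi)-\pi\|_1$ is $2$-Lipschitz in $V$ and has mean at most $\sqrt{n/m}\leq\epsilon/4$. With the stated probability, it is therefore at most $\epsilon/2$ on a $\frac14$-net of the unit sphere of size at most $9^{2tD}$. Let $a$ be its maximum over the sphere. Then $\|\Phi(X)-\Tr(X)\pi\|_1\leq a\|X\|_1$ for all Hermitian $X$. Approximating a maximizer by a net point gives $a\leq\epsilon/2+a/2$, which proves (i).

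For (ii), let $N_\psi$ be the $m\times n$ matrix of coefficients of $V\psi$. Then $\Phi_c(\psi)=N_\psi N_\psi^\dagger$ and $N_\psi^\dagger N_\varphi=\Phi(\ket\varphi\bra\psi)^T$. Write $N_\psi=Y_\psi|N_\psi|$ with an isometry $Y_\psi:\mathbb{C}^n\to E$, and set $\Pi=Y_\psi Y_\psi^\dagger$. Clearly $\Tr\Pi\Phi_c(\psi)=1$. The Powers--St\o rmer inequality $\|\sqrt\alpha-\sqrt\beta\|_2^2\leq\|\alpha-\beta\|_1$ and (i) give
\[
\|N_\psi-Y_\psi/\sqrt n\|_2\leq\sqrt\epsilon ,
\]
and likewise for $\varphi$.

If $\varphi\perp\psi$, then $\ket\varphi\bra\psi=\frac12\sum_{j=0}^3\mathrm{i}^j\proj{\chi_j}$ with the unit vectors $\chi_j=(\varphi+\mathrm{i}^j\psi)/\sqrt2$. So (i) implies $\|N_\psi^\dagger N_\varphi\|_1\leq2\epsilon$. Since $Y_\psi^\dagger Y_\varphi$ is a contraction,
\[
\tfrac1n\|Y_\psi^\dagger Y_\varphi\|_2^2\leq\tfrac1n\|Y_\psi^\dagger Y_\varphi\|_1\leq2\epsilon+2\sqrt\epsilon .
\]
Consequently, $\Tr\Pi\Phi_c(\varphi)=\|Y_\psi^\dagger N_\varphi\|_2^2\leq\big(\sqrt\epsilon+\sqrt{2\epsilon+2\sqrt\epsilon}\,\big)^2\leq\frac12$.
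\end{proof}

We now fix the constants. Let $p_0=2^{-2C_1}$. The ratio $[h(w/2)-w]/h(w)$ is continuous and positive on $(0,1)$, and it tends to $\frac12$ as $w\to0$. We can therefore choose a universal $\epsilon>0$, small enough for Lemma~\ref{lem:flat}, such that
\begin{equation}\label{eq:Z}
h(w/2)-w\geq\epsilon\,h(w)\qquad\text{for }0<w\leq1-p_0 .
\end{equation}
Choose $t_0\leq\frac14$ and $c_0\leq2^{-C_1}$ so small that the conditions $t\leq t_0$ and $n\leq c_0m^{1-t}$ imply the hypotheses of Lemma~\ref{lem:flat}. Assume these conditions, along with the conclusions of Lemmas~\ref{lem:compress} and \ref{lem:flat}.

Suppose that $\Qo(\Phi)>0$, and let $\rho$ be the maximizer used in Eq.~\eqref{eq:upper}. For $0\leq x\leq\log n$, we have $f(x)\leq\max\{-x/2,\log c_0\}$. So Eq.~\eqref{eq:upper} forces $x_1<2C_1$, that is, $p_1>p_0$. Also $p_1<1$, because pure states have $I_c=0$. Write
\[
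\rho=(1-w)\proj\psi+w\sigma,\qquad w=1-p_1\in(0,1-p_0),
\]
with $\sigma$ supported on $\psi^\perp$. If $\chi_B'$ and $\chi_E'$ are the Holevo informations of this binary ensemble at the two outputs, then
\[
I_c(\rho)=\chi_B'-\chi_E'+wI_c(\sigma).
\]
Lemma~\ref{lem:flat}(i) and the bound for binary ensembles give $\chi'_B\leq\epsilon h(w)$. By Lemma~\ref{lem:flat}(ii), a suitable multiple of $\iden-\Pi$ is a test on $E$ that fires with probability $0$ for the input $\psi$ and with probability exactly $\frac12$ for the input $\sigma$. The mutual information of this test is $h(w/2)-w$. By data processing and Eq.~\eqref{eq:Z}, we get $\chi_E'\geq\chi_B'$.

Thus $\Qo(\Phi)\leq wI_c(\sigma)\leq w\Qo(\Phi)$ with $w<1$. This contradiction completes the proof of Theorem~\ref{thm:one}. \qed

\section{Codes for several copies}\label{app:code}

In this appendix we prove Theorem~\ref{thm:code}. Fix $\ell$ and a small $\epsilon>0$. All $o(1)$ terms tend to zero in probability.

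\subsection{Separating successes from failures}

Choose mutually orthogonal subspaces $B_1',\dots,B'_\ell\subset B$ of dimension at most $n^{1-\epsilon}$, and arbitrary subspaces $E'_1,\dots,E_\ell'\subset E$. Put $A_i=B_i'\otimes E_i'$. Let $W$ be the inclusion of $\bigoplus_iA_i$ in $B\otimes E$. Its domain has dimension $s=o(D)$, so Lemma~\ref{lem:split} gives
\[
\|J-\sqrt\tau\,W-\sqrt{1-\tau}\,W'\|=o(1).
\]
Let $G$ be a $D\times s$ matrix of independent centred complex Gaussians of variance $1/D$. Then $\|G^\dagger G-\iden\|=o(1)$, and $\|\Pi G\|=o(1)$ for any fixed projection $\Pi$ of rank $o(D)$. The isometric factor in the polar decomposition of $(\iden-WW^\dagger)G$ has the same distribution as $W'$. We may therefore couple $G$ with $V$ so that $\|W'-G\|=o(1)$.

Let $J_i,W_i,G_i$ be the restrictions of $J,W,G$ to $A_i$. The matrices $G_i$ are independent, although all uses of the channel share the same $V$. If $\Pi_i$ projects onto $B_i'\otimes E$, then, in operator norm,
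\begin{equation}\label{eq:branches}
\Pi_iJ_i=\sqrt\tau\,W_i+o(1),\qquad(\iden-\Pi_i)J_i=\sqrt{1-\tau}\,G_i+o(1).
\end{equation}

Let $R$ be a reference system of dimension $\kappa\to\infty$. Let $\xi\in R\otimes A_1\otimes\cdots\otimes A_\ell$ be a unit vector, independent of $V$ and $G$. The sender encodes $A_i$ into the $i$-th use with the isometry $V^\dagger J_i$. For each $i$, the receiver measures whether the $i$-th output lies in $B_i'$. Let $T$ be the set of uses for which it does. By Eq.~\eqref{eq:branches}, the outcome $T$ has probability $\tau^{|T|}(1-\tau)^{\ell-|T|}+o(1)$, and it leaves a pure state within $o(1)$ of
\[
\xi^T=\Big(\bigotimes_{i\in T}W_i\otimes\bigotimes_{i\notin T}G_i\Big)\xi .
\]

Call $T$ \emph{good} if the marginal of $\xi^T$ on $RE^\ell$ is within $o(1)$, in trace norm, of a product of $\pi_R$ with a state of the environments. On a pure state, $I(R\rangle B^\ell)=-I(R\rangle E^\ell)$. By continuity, a good outcome therefore has $I(R\rangle B^\ell)\geq(1-o(1))\log\kappa$. Every outcome has $I(R\rangle B^\ell)\geq-\log\kappa$. If a family of good outcomes has limiting probability $a$, data processing gives
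\begin{equation}\label{eq:good}
\Qo(\Phi^{\otimes\ell})\geq(2a-1-o(1))\log\kappa .
\end{equation}

We identify good outcomes by the usual second moment argument for decoupling \cite{HHWY}.

\begin{lemma}\label{lem:decouple}
Fix $\xi$, let $F$ be the complement of $T$, and let $\omega$ be the marginal of $\xi^T$ on $R$ and the environments of the uses in $F$. Then
\[
\E\,\|\omega-\xi_R\otimes\pi\|_1^2\leq\kappa\sum_{\emptyset\neq H\subseteq F}(m/n)^{|H|}\Tr\xi_{RA_H}^2 .
\]
\end{lemma}
\begin{proof}
Write $\mathsf F_X$ for the swap of two copies of $X$. Wick's formula gives $\E\,\omega=\xi_R\otimes\pi$ and
\[
\E\,(G_i^\dagger)^{\otimes2}\,\mathsf F_E\,G_i^{\otimes2}=\frac{\iden}{m}+\frac{\mathsf F_{A_i}}{n}.
\]
By independence, $\E\Tr\omega^2=m^{-|F|}\sum_{H\subseteq F}(m/n)^{|H|}\Tr\xi_{RA_H}^2$. The term with $H=\emptyset$ equals $\Tr(\E\,\omega)^2$. The claim follows from $\|X\|_1^2\leq\kappa m^{|F|}\|X\|_2^2$.
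\end{proof}

Thus $T$ is good provided that $\xi_R=\pi_R+o(1)$, the spaces $E_i'$ with $i\in T$ are one-dimensional, and the bound in Lemma~\ref{lem:decouple} tends to zero.

\subsection{The two codes}

\emph{Proof of Eq.~\eqref{eq:code1}.} Assume $2\epsilon<1-(\ell-1)(\gamma-1)$. Take
\[
\dim E_i'=1,\qquad\dim B_i'=q=\lfloor n^{1-\epsilon}\rfloor,\qquad\kappa=\lfloor n^{1-(\ell-1)(\gamma-1)-2\epsilon}\rfloor,
\]
and let $\xi$ be Haar random. Then $\E\|\xi_R-\pi_R\|_1\leq\sqrt{\kappa/q^\ell}\to0$. For a set $H$ of size $u$ with $1\leq u\leq\ell-1$,
\[
\kappa\Big(\frac mn\Big)^u\,\E\Tr\xi^2_{RA_H}\leq\Big(\frac m{nq}\Big)^u+\frac{\kappa\,(m/n)^{u}}{q^{\ell-u}}\leq n^{\gamma-2+\epsilon+o(1)}+n^{-\epsilon+o(1)}\longrightarrow0 .
\]
So every non-empty $T$ is good, and Eq.~\eqref{eq:good} holds with $a=1-(1-\tau)^\ell$. Letting $\epsilon\to0$ gives Eq.~\eqref{eq:code1}.

\medskip
\noindent\emph{Proof of Eq.~\eqref{eq:code2}.} Here $\ell-1\leq\gamma<\ell$, and we assume $\ell\epsilon<\ell-\gamma$. Let $q=\lfloor n^{1-\epsilon}\rfloor$ and $\kappa=\lfloor n^{\ell-\gamma-\ell\epsilon}\rfloor$. Take
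\[
\dim B_1'=\kappa,\quad\dim E_1'=q^{\ell-1},\qquad\dim B_i'=q,\quad\dim E_i'=1\quad(i\geq2).
\]
This is allowed for large $n$, since $\kappa\leq n^{1-\epsilon}$ and $q^{\ell-1}\leq m$. Let $\xi$ be the product of a maximally entangled state between $R$ and $B_1'$ and a maximally entangled state between $E_1'$ and $A_2\cdots A_\ell$. (The system $E_1'$ plays a role like that of the shield in \cite{SmithYard}.)

If $1\in T$, the receiver holds a purification of $R$, so $T$ is good. If $T=\{2,\dots,\ell\}$, the bound in Lemma~\ref{lem:decouple} is $\kappa(m/n)q^{-(\ell-1)}=n^{-\epsilon+o(1)}$, so this outcome is good too. Hence Eq.~\eqref{eq:good} holds with $a=\tau+(1-\tau)\tau^{\ell-1}$. Letting $\epsilon\to0$ gives Eq.~\eqref{eq:code2}. \qed

\section{Coherent information of a fixed number of copies}\label{app:many}

In this appendix we prove Theorem~\ref{thm:many}. Implied constants in $O_k(\cdot)$ depend only on $k$. Since $\Qo(\Phi^{\otimes k})\leq k\log n$, we may assume that $n$ is large in terms of $k$. We may also assume $t\geq\frac14$. Indeed, a random channel with $d<\lfloor D/2\rfloor$ is a restriction of one with $d=\lfloor D/2\rfloor$, and restricting the input cannot increase the coherent information.

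By Lemma~\ref{lem:rank}, a reference system $R$ of dimension $n^k$ suffices. Let $\mathcal K(P)$ be the set of marginals on $RB^k$ of unit vectors in $R\otimes(\ran P)^{\otimes k}$. Then
\[
\Qo(\Phi^{\otimes k})=\max_{\rho\in\mathcal K(P)}I(R\rangle B^k)_\rho .
\]

We will treat the random projection itself as a quantum register. This idea comes from compressed and path-recording oracles \cite{Zhandry,MaHuang}; see \cite{Fock} for a related treatment of Gaussian matrices. No results from those works are needed.

Consider $L^2$ of the uniform measure on the projections of rank $d$. Let $\mathcal P_p$ be its subspace of polynomials of degree at most $p$ in the entries of $P$, and put
\[
\mathcal H_p=\mathcal P_p\otimes R\otimes(B\otimes E)^{\otimes k}.
\]
The elements of $\mathcal H_p$ are vector-valued polynomials $\psi(P)$, with $\|\psi\|^2=\E\|\psi(P)\|^2$. Let $P_i$ multiply $\psi(P)$ by $P$ on the $i$-th factor $B_iE_i$. This is an orthogonal projection on the vector-valued $L^2$ space, and it maps $\mathcal H_p$ into $\mathcal H_{p+1}$. Call a unit vector $\psi\in\mathcal H_p$ \emph{admissible} if $P_i\psi=\psi$ for all $i$. From now on,
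\[
\epsilon=1/\log n,\qquad j=\lceil k\log D\log n\rceil,\qquad p=2jk=O_k(\log^2m),\qquad\delta=m^{-1/2}\leq n^{-2k}.
\]

\subsection{Reduction to polynomial inputs}

\begin{lemma}\label{lem:poly}
With probability at least $1-e^{-m}$,
\[
\Qo(\Phi^{\otimes k})\leq\max_{\psi\in\mathcal H_p\ \mathrm{admissible}}I(R\rangle B^k)_\psi+O_k(1).
\]
\end{lemma}
\begin{proof}
Let $\mathcal K_*$ be the convex hull of the marginals on $RB^k$ of admissible vectors. It is compact and does not depend on $P$. For an operator $0\leq O\leq\iden$ on $RB^k$, define
\[
M=P^{\otimes k}OP^{\otimes k},\qquad s_P(O)=\max_{\rho\in\mathcal K(P)}\Tr O\rho=\|M\|,\qquad s_*(O)=\max_{\rho\in\mathcal K_*}\Tr O\rho .
\]
For every constant vector $x$, the polynomial $M^jx$ is a multiple of an admissible vector. Summing over an orthonormal basis of vectors $x$ gives $\E\Tr M^{2j+1}\leq s_*(O)\,\E\Tr M^{2j}$. The matrix $M$ is positive and has size at most $D^{2k}$, so H\"older's inequality yields
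\[
s_*(O)\geq\big(D^{-2k}\,\E\Tr M^{2j}\big)^{1/(2j)}\geq2^{-\epsilon}\,\E\|M\|\geq\E s_P(O)-\epsilon .
\]

The function $s_P(O)=\|\sqrt OP^{\otimes k}\sqrt O\|$ is $2k$-Lipschitz in the Haar unitary that defines $P$. The operators $O$ have an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{n^{4k}}$. Thus $s_P\leq s_*+2\epsilon$ on the net, except with probability
\[
\exp\big(n^{4k}\ln(3/\epsilon)-c\,nm\epsilon^2/k^2\big)\leq e^{-m}.
\]
Here we used that $m\geq n^{4k}$ and that $n$ is large. Outside this event, $s_P(O)\leq s_*(O)+4\epsilon$ for all $O$. By the minimax theorem, every $\rho\in\mathcal K(P)$ then satisfies $\frac12\|\rho-\rho'\|_1\leq4\epsilon$ for some $\rho'\in\mathcal K_*$. Since $\epsilon\log\dim R=k$, continuity and convexity of $I(R\rangle B^k)$ finish the proof.
\end{proof}

\subsection{Operators that detect failure}

For a $D\times D$ matrix $X$, let $\partial_X$ be the derivation on polynomials given by $\partial_XP=[X,P]$. For anti-Hermitian $X$, it is the derivative along the curve $e^{uX}Pe^{-uX}$, and it is complex linear in $X$. So it is well defined on each $\mathcal P_p$ and preserves that space. Define
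\[
\Gamma_i=\frac1D\sum_{u,v=1}^D\partial_{\ket u\bra v}\otimes\ket v\bra u_{B_iE_i}.
\]
This operator does not depend on the orthonormal basis of $B\otimes E$. It commutes with every constant operator that acts trivially on $B_iE_i$. For an operator $O$ on $RB^k$, put $\mathcal D_i(O)=\Tr_{B_i}(O)\otimes\pi_{B_i}$.

The next lemma says that the $\Gamma_i$ are almost commuting approximate projections. The event $\Gamma_i$ has probability $1-t$, and it leaves $B_i$ completely depolarized.

\begin{lemma}\label{lem:gamma}
On $\mathcal H_{p+1}$, the operators $\Gamma_i$ are self-adjoint and have norm at most $2$. For $i\neq i'$, they have the following properties.
\begin{enumerate}
\item[(i)] $\|\Gamma_iO\Gamma_i-\mathcal D_i(O)\Gamma_i\|\leq\delta\|O\|$ on $\mathcal H_{p+1}$, for all operators $O$ on $RB^k$. In particular, $\|\Gamma_i^2-\Gamma_i\|\leq\delta$.
\item[(ii)] $\|[\Gamma_i,\Gamma_{i'}]\|\leq\delta$ on $\mathcal H_{p+1}$.
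\item[(iii)] $\|[\Gamma_i,P_{i'}]\varphi\|\leq\delta\|\varphi\|$ for all polynomials $\varphi$.
\item[(iv)] $P_i\Gamma_iP_i\varphi=(1-t)P_i\varphi$ for all polynomials $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal M_D$ be the space of $D\times D$ matrices with the Hilbert--Schmidt inner product. The map that sends $Y\in\mathcal M_D^{\otimes(p+1)}$ to the polynomial $\Tr(YP^{\otimes(p+1)})$ is onto $\mathcal P_{p+1}$, because $\Tr P$ is a non-zero constant. It intertwines the conjugation actions of the unitary group, which are unitary on both spaces. So $\mathcal P_{p+1}$ is unitarily equivalent to a subrepresentation of $\mathcal M_D^{\otimes(p+1)}$. Under this equivalence, $\partial_X$ becomes $Y\mapsto\sum_a(YX_a-X_aY)$, where $X_a$ is $X$ acting on the $a$-th factor.

Identify the $a$-th factor $\mathcal M_D$ with two copies of $\mathbb{C}^D$, labelled $a$ and $\bar a$. Left multiplication by $X$ is then $X_a$, and right multiplication is $X^T_{\bar a}$. Hence the $\Gamma_i$ are simultaneously equivalent to restrictions of
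\begin{equation}\label{eq:model}
\sum_{a=1}^{p+1}\Omega_{\bar a i}-\frac1D\sum_{a=1}^{p+1}\mathsf F_{ai}
\end{equation}
to a subspace that is invariant under them and under all operators $O$. Here $\Omega_{\bar ai}$ projects onto the maximally entangled unit vector of $\bar a$ and $B_iE_i$, and $\mathsf F_{ai}$ is the swap. This proves self-adjointness.

The second sum in Eq.~\eqref{eq:model} contributes at most $(p+1)/D$ in norm. For the first, we have $\Omega_{\bar ai}O\Omega_{\bar ai}=\mathcal D_i(O)\Omega_{\bar ai}$. For $a\neq b$ and an operator $X$ on $B_iE_i$, the teleportation identity gives $\|\Omega_{\bar ai}X\Omega_{\bar bi}\|=\|X\|/D$. Expanding $O$ in the $n^2$ matrix units of $B_i$, we get $\|\Omega_{\bar ai}O\Omega_{\bar bi}\|\leq(n/m)\|O\|$. The case $O=\iden$ shows that the first sum has norm $1+O(p^2n/m)$. The norm bound and (i) follow, since $p^2n/m\leq p^2m^{-3/4}=o(\delta)$.

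For (ii), note that $\Omega_{\bar ai}$ commutes with $\Omega_{\bar bi'}$ if $a\neq b$, while $\|\Omega_{\bar ai}\Omega_{\bar ai'}\|=1/D$. So the commutator has norm $O(p/D)$.

For (iii), the Leibniz rule gives $[\Gamma_i,P_{i'}]=\frac1D[\mathsf F_{ii'},P_{i'}]$, which has norm at most $2/D$.

For (iv), let $\varphi=P_i\varphi$. Evaluate $P_i\Gamma_i\varphi$ at a point $P$, using a basis of eigenvectors of this $P$. Only terms with $v\in\ran P$ remain. If $u\in\ran P$ too, then $[\ket u\bra v,P]=0$, so the derivative vanishes at $P$. If $u\in\ker P$, then $[\ket u\bra v,P]=\ket u\bra v$. Differentiating $\varphi=P_i\varphi$ then gives $\bra u_i\,\partial_{\ket u\bra v}\varphi=\bra v_i\,\varphi$ at $P$. There are $D-d$ such vectors $u$, so $P_i\Gamma_i\varphi=\frac{D-d}D\varphi$.
\end{proof}

\subsection{Comparison with erasure channels}

Fix an admissible $\psi\in\mathcal H_p$. For $T\subseteq[k]=\{1,\dots,k\}$, let
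\[
\psi_T=Z_1\cdots Z_k\psi,\qquad Z_i=\begin{cases}\iden-\Gamma_i,&i\in T,\\ \Gamma_i,&i\notin T,\end{cases}\qquad w_T=t^{|T|}(1-t)^{k-|T|}.
\]
Then $\psi=\sum_T\psi_T$. Let $\rho_T$ be the unnormalized marginal of $\psi_T$ on $RB^k$.

\begin{lemma}\label{lem:erasure}
There is a state $\theta$ on $RB^k$ such that the states $\theta^T=\theta_{RB_T}\otimes\bigotimes_{i\notin T}\pi_{B_i}$ satisfy
\begin{equation}\label{eq:diag}
\|\rho_T-w_T\theta^T\|_1=O_k(\delta)\qquad\text{for all }T.
\end{equation}
Moreover, if $i\in T\setminus T'$ and the operator $O$ on $RB^k$ acts trivially on $B_i$, then
\begin{equation}\label{eq:offdiag}
|\bra{\psi_T}O\ket{\psi_{T'}}|=O_k(\delta)\|O\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $\|O\|\leq1$, and write $\approx$ for equality up to $O_k(\delta)$. By Lemma~\ref{lem:gamma}(ii), adjacent factors $\Gamma_i$ can be reordered at this cost. Eq.~\eqref{eq:offdiag} follows because $\Gamma_i$ commutes with $O$ and $(\iden-\Gamma_i)\Gamma_i\approx0$.

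Next, let $Y$ be a product of $O_k(1)$ factors. Suppose that each factor is $\Gamma_{i'}$ or $\iden-\Gamma_{i'}$ with $i'\neq i$, or a contraction on $RB^k$ that acts trivially on $B_i$. By Lemma~\ref{lem:gamma}(iii), $P_iY\psi\approx YP_i\psi=Y\psi$, and all vectors in this comparison lie in $\mathcal H_{p+1}$. By Lemma~\ref{lem:gamma}(iv),
\begin{equation}\label{eq:peel}
\bra\psi\Gamma_iY\ket\psi\approx\bra\psi P_i\Gamma_iP_iY\ket\psi=(1-t)\bra\psi Y\ket\psi .
\end{equation}

Now fix $T$ and an arbitrary contraction $O$ on $RB^k$. Let $O'$ be obtained from $O$ by applying $\mathcal D_i$ for all $i\notin T$. Let $Y=ZO'Z$, where $Z=\prod_{i\in T}(\iden-\Gamma_i)$. We use Lemma~\ref{lem:gamma}(i) and (ii), and then Eq.~\eqref{eq:peel} once for each $i\notin T$, to obtain
\begin{align*}
\bra{\psi_T}O\ket{\psi_T}&\approx\bra\psi\Big(\prod_{i\notin T}\Gamma_i\Big)Y\ket\psi\approx(1-t)^{k-|T|}\bra\psi Y\ket\psi,\\
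\bra{\psi_{[k]}}O'\ket{\psi_{[k]}}&\approx\bra\psi\Big(\prod_{i\notin T}(\iden-\Gamma_i)\Big)Y\ket\psi\approx t^{k-|T|}\bra\psi Y\ket\psi .
\end{align*}
Taking $T=\emptyset$ and $O=\iden$ in the second line gives $\|\psi_{[k]}\|^2\approx t^k$. Let $\theta$ be the normalization of $\rho_{[k]}$. Since $t\geq\frac14$, the two lines combine to give $\Tr O\rho_T\approx w_T\Tr O'\theta=w_T\Tr O\theta^T$. This is Eq.~\eqref{eq:diag}.
\end{proof}

The branches $\psi_T$ therefore look like the outcomes of sending $\theta$ through erasure channels. It remains to show that adding them coherently changes the entropies by only a constant.

\begin{lemma}\label{lem:superpose}
For $X=B^k$ and for $X=RB^k$, we have $S(X)_\psi=\sum_Tw_TS(X)_{\theta^T}+O_k(1)$.
\end{lemma}
\begin{proof}
In this proof, $\rho$, $\rho_T$, and $\theta^T$ denote the marginals on $X$ of $\psi$, $\psi_T$, and $\theta^T$. Put
\[
\sigma_T=\tfrac12(\theta^T+\pi_X),\qquad\sigma=2^{-k}\sum_T\sigma_T .
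\]
The logarithms of these states have norm $O_k(\log n)$, and $\log\sigma_T$ acts trivially on $B_i$ for $i\notin T$. We will use the bounds $\delta\leq1/\dim X$ and $\delta\log^2n=O(1)$.

First, $\proj\psi\leq2^k\sum_T\proj{\psi_T}$. With Eq.~\eqref{eq:diag}, this implies $\rho\leq O_k(1)\,\sigma$. Hence $0\leq S(\rho\|\sigma)\leq O_k(1)$, that is,
\begin{equation}\label{eq:S1}
S(\rho)=-\sum_{T,T'}\bra{\psi_T}\log\sigma\ket{\psi_{T'}}+O_k(1).
\end{equation}

Second, let $\sigma_T=\sum_x\lambda_x\proj x$ and $\sigma=\sum_y\mu_y\proj y$ be spectral decompositions. Since $\log^2z\leq C(z+1/z)$ and $\sigma_T\leq2^k\sigma$,
\[
\Tr\sigma_T(\log\sigma_T-\log\sigma)^2=\sum_{x,y}\lambda_x|\langle x|y\rangle|^2\log^2\frac{\lambda_x}{\mu_y}\leq C\big(\Tr\sigma_T^2\sigma^{-1}+1\big)\leq C(2^k+1).
\]
Using $\theta^T\leq2\sigma_T$ and Eq.~\eqref{eq:diag}, we deduce that
\begin{equation}\label{eq:S2}
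\|(\log\sigma-\log\sigma_T)\psi_T\|=O_k(1).
\end{equation}

Consider a term of Eq.~\eqref{eq:S1} with $T\neq T'$. After taking its complex conjugate if necessary, there is an index $i\in T\setminus T'$. By Eq.~\eqref{eq:S2}, we can replace $\log\sigma$ with $\log\sigma_{T'}$ at a cost of $O_k(1)$. The result is $O_k(1)$ by Eq.~\eqref{eq:offdiag}.

For a term with $T=T'$, Eqs.~\eqref{eq:S2} and \eqref{eq:diag} give
\[
-\bra{\psi_T}\log\sigma\ket{\psi_T}=-w_T\Tr\theta^T\log\sigma_T+O_k(1)=w_TS(\theta^T)+O_k(1),
\]
because $0\leq S(\theta^T\|\sigma_T)\leq1$. Summing all the terms proves the lemma.
\end{proof}

By Lemma~\ref{lem:superpose}, every admissible $\psi$ satisfies
\[
I(R\rangle B^k)_\psi=\sum_Tw_T\,I(R\rangle B_T)_\theta+O_k(1).
\]
The sum is the coherent information obtained by sending the systems $B_1,\dots,B_k$ of $\theta$ through independent erasure channels with transmission probability $t$. By convexity and Eq.~\eqref{eq:LSD}, it is at most $k$ times the capacity of one such channel, that is, at most $k(2t-1)_+\log n$. Together with Lemma~\ref{lem:poly}, this proves Theorem~\ref{thm:many}. \qed

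\end{document}
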